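\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bk}[2]{\langle #1|#2\rangle}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\sO}{\mathsf O}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{A Universal Gaussian Law for the Bulk Singular Vector Overlaps of Noisy Matrices and their Macroscopic Submatrices}
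\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the overlaps between the singular vectors of a real rectangular matrix $A+B/\sqrt N$ and those of a submatrix, or more generally between those of two submatrices. The signal $A$ is any deterministic matrix of bounded norm. The entries of $B$ are independent and centred, with a common variance of order one and bounded moments of all orders. All dimensions are of order $N$, and so is the number of rows or columns by which the two matrices differ. We prove that finitely many left and right overlaps with prescribed indices in the bulk of both spectra, multiplied by $\sqrt N$, are asymptotically jointly Gaussian, and independent for distinct pairs of indices. The covariance is explicit and every moment is obtained with a polynomially small error. The second moments are the formulas that Attal and Allez derived, for Gaussian noise, from macroscopic averages.
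\end{abstract}

\section{Introduction}

Let $A$ be a deterministic real $M\times N$ matrix, observed with additive noise:
\[
Y:=A+\frac1{\sqrt N}\,B .
\]
Select $m$ rows and $n$ columns, and let $X$ be the $M\times N$ matrix that agrees with $Y$ on this block and vanishes elsewhere. A second selection, of $\tilde m$ rows and $\tilde n$ columns, gives $\tilde X$. The main example is $X=Y$, where a matrix is compared with one of its submatrices. We write:
\begin{itemize}
\item $\sqrt{\lambda_1}\ge\sqrt{\lambda_2}\ge\dots$ for the singular values of the first block, and $u_j$, $v_j$ for its left and right singular vectors, completed by zeros;
\item $\sqrt{\mu_i}$, $\tilde u_i$, $\tilde v_i$ for the same objects for the second block.
\end{itemize}
Each decomposition is chosen as a measurable function of its block. Each pair $(u_j,v_j)$ or $(\tilde u_i,\tilde v_i)$ is then multiplied by an independent uniform sign. We fix $\kappa\in(0,1)$ and constants $C_k$, and assume throughout:
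\begin{itemize}
\item[(H1)] $\|A\|\le1/\kappa$. The entries $B_e$ are real, independent and centred, with the same variance $t\in[\kappa,1/\kappa]$, and $\E|B_e|^k\le C_k$ for all $k$.
\item[(H2)] $M\le N/\kappa$ and $m,n,\tilde m,\tilde n\ge\kappa N$.
\item[(H3)] At least $\kappa N$ of the rows, or at least $\kappa N$ of the columns, selected for $X$ are not selected for $\tilde X$.
\end{itemize}
Our aim is the joint law of the overlaps $\bk{\tilde u_i}{u_j}$ and $\bk{\tilde v_i}{v_j}$ for given indices in the bulk.

Attal and Allez \cite{AA}, extending their work on symmetric matrices \cite{AA0}, considered $X=Y$ with Gaussian noise. They obtained explicit formulas $\bar U$, $\bar V$, $\bar W$ for the three rescaled second moments of these overlaps, for a general signal $A$. Their derivation applies It\^o calculus to double Stieltjes transforms at fixed non-real arguments. Such transforms determine averages over a macroscopic number of indices. The existence of a limit for individual indices is assumed in \cite{AA}, and the law of the overlaps is not studied.

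Averaged overlaps of correlated matrices have also been computed by Bun, Bouchaud and Potters \cite{BBP}, by Riabov, Tikhonov and Bouchaud \cite{RTB} for centred samples sharing some observations, and by Bousseyroux \cite{Bou} with the replica method. For individual eigenvectors, upper bounds are proved in \cite{CEHK} for two deformations of a Wigner matrix, and in \cite{BCEHK} for Wigner minors at the edge. Minors of bounded codimension are studied in \cite{BDA}. Gaussian laws are known for the projections of eigenvectors of Wigner and deformed Wigner matrices on deterministic directions \cite{KY,TV,BY,Ben,MY,BL}. They do not apply here, since $\tilde u_i$ and $\tilde v_i$ may depend on a positive fraction of the entries of $X$.

Theorem \ref{thm:main} strengthens the bulk result of \cite{AA} in four ways. It holds for each prescribed pair of bulk indices, with a polynomial rate. It gives all joint moments, and hence a Gaussian limit. It allows any noise satisfying (H1), including discrete noise. It also covers submatrices that are not nested, and overlaps weighted by any bounded deterministic matrix. For a noisy image and a subimage, or for a Principal Component Analysis from which samples and features are removed, one thus obtains the distribution of each bulk overlap. We do not treat spectral edges, the null vectors also discussed in \cite{AA}, or a general population covariance as in \cite{RTB}.

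The proof rests on an approximate symmetry. When the noise has a small Gaussian component, one can rotate a short window of consecutive singular vectors of $X$ while hardly changing the law of $Y$. This rotation moves $\tilde u_i$ and $\tilde v_i$ by much less than $N^{-1/2}$. Local rotational invariance is a known heuristic for eigenstate thermalisation \cite{FK}, and the eigenvector moment flow \cite{BY} is a dynamical form of it. We also use resolvent flows along characteristics, as in \cite{vSW,Ben}, and the comparison method of \cite{TV,KY} with the approximate moment matching of \cite{EYY}.

Section \ref{sec:est} collects the estimates on eigenvalues and eigenvectors. Section \ref{sec:main} states the theorem and gives the main argument, and the supporting proofs are in the appendices. Here is the outcome for $X=Y$ and $A=0$. Let $(N/M,\tilde n/N,\tilde m/M)\to(q,\alpha,\beta)$ with $\alpha\beta<1$, and let the quantiles attached to $j$ and $i$ tend to interior points $\lambda$ and $\mu$ of the two Marchenko-Pastur supports. Then
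\[
\sqrt N\begin{pmatrix}\bk{\tilde u_i}{u_j}\\ \bk{\tilde v_i}{v_j}\end{pmatrix}
\ \longrightarrow\ \mathcal N\left(0,\begin{pmatrix}\bar U&\bar W\\ \bar W&\bar V\end{pmatrix}\right)
\]
in law and in moments, where $\bar U$, $\bar V$, $\bar W$ are the functions of \cite{AA} recalled in \eqref{eq:MP}.

\section{Eigenvalue and Eigenvector Estimates}\label{sec:est}

Let $E_1$ and $E_2$ project $\mathbb R^{M+N}$ on its first $M$ and last $N$ coordinates, and put $J:=E_1-E_2$. Let $P$ project on the coordinates of the rows and columns selected for $X$. We work with
\[
H:=\mathrm h(X):=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}=\cA+W,\qquad \cA:=\E H,\qquad G(z):=(H-z)^{-1}.
\]
Matrices attached to $X$ act on the range of $P$. Their inverses are taken there and extended by zero. Let $s_1\ge\dots\ge s_{m+n}$ be the eigenvalues of $H$, with orthonormal eigenvectors $w_k$. For $k,l\le m\wedge n$,
\begin{equation}\label{eq:half}
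s_k=\sqrt{\lambda_k},\qquad w_k=(u_k,v_k)/\sqrt2,\qquad \bk{w_k}{E_aw_l}=\delta_{kl}/2 .
\end{equation}
A tilde refers to $\tilde X$, and a statement involving only one of the two matrices applies to both. We write $\bk xy:=x^Ty$, $\av Q:=N^{-1}\Tr Q$ and $\eta:=\Im z$.

An event has \emph{overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-k})$ for all $k$. We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le N^\xi b$ w.o.p.\ for every $\xi>0$, uniformly in the parameters. For a matrix, $Q=O_\prec(b)$ means that $\bk x{Qy}\prec b$ for deterministic unit vectors. Such bounds pass to expectations for variables with polynomially bounded moments. For resolvents they hold simultaneously in $z$, and in the time of a Brownian perturbation, by continuity and a union bound over a polynomial net. We use the standard fact that $\|B\|\le C\sqrt N$ w.o.p.

Define $\cS[Q]:=\av{QE_2}E_1+\av{QE_1}E_2$. For an entry $e$ of $Y$, let $\Delta_e$ be the image under $\mathrm h$ of the corresponding elementary matrix. Summing over the entries selected for $X$ gives, for $Q=PQP$,
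\begin{equation}\label{eq:cov}
\frac1N\sum_e\Delta_eQ\Delta_e=P\cS[Q]+\frac1N\left(E_1Q^TE_2+E_2Q^TE_1\right).
\end{equation}
This leads to the Dyson equation
\begin{equation}\label{eq:Dyson}
\Gamma(z)=\left(\cA-z-t\,\cS[\Gamma(z)]\right)^{-1},\qquad \Im\Gamma(z)>0,\quad\eta>0 .
\end{equation}
It has a unique solution \cite{HRS}, which is the Stieltjes transform of a positive matrix-valued measure of total mass $P$ supported in $[-C,C]$ \cite[Proposition 2.1]{AEK}. We set $\Gamma(\bar z):=\Gamma(z)^*$ and define $\rho$ by $\av{\Gamma(z)}=\int(x-z)^{-1}\rho(dx)$.

A \emph{bulk point} is a number $\gamma\in[\kappa,1/\kappa]$ with $\liminf_{\eta\downarrow0}\Im\av{\Gamma(\gamma+\ii\eta)}\ge\kappa$. An integer $j$ is a \emph{bulk index} of $X$ if $N\rho((\gamma_j,\infty))=j$ for a bulk point $\gamma_j$. In the rest of this section $\gamma$ is a bulk point.

\begin{lemma}\label{lem:Dyson}
There is $c_0=c_0(\kappa)\in(0,\kappa/4)$ such that, for each fixed $L$, $\Gamma$ extends to a $C$-Lipschitz function on $\{|\Re z-\gamma|\le c_0,\ 0\le\eta\le L\}$. On this set,
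\begin{equation}\label{eq:stab}
\|\Gamma\|\le C,\qquad \Im\Gamma\ge cP,\qquad \max_{a=1,2}\left|1-t\av{\Gamma^2E_a}\right|\ge c .
\end{equation}
\end{lemma}

A real argument of $\Gamma$ means the limit from above. In particular $\rho$ has the Lipschitz density $\rho(x)=\pi^{-1}\Im\av{\Gamma(x)}\ge c$ near $\gamma$.

\begin{proposition}\label{prop:local}
Let the noise have variance $t'$ with $|t'-t|\le N^{-1/10}$, while $\Gamma$ is still defined with $t$. Fix $\xi>0$ and put $\Psi:=(N\eta)^{-1}+|t'-t|$. For $|\Re z-\gamma|\le c_0$, $N^{-1+\xi}\le\eta\le N$ and deterministic $Q$ with $\|Q\|\le1$,
\begin{equation}\label{eq:local}
\av{Q(G-\Gamma)}\prec\Psi,\qquad G-\Gamma=O_\prec(\Psi^{1/2}).
\end{equation}
For $|x-\gamma|\le c_0$ and $\eta\ge1/N$,
\begin{equation}\label{eq:count}
\#\{k:|s_k-x|\le\eta\}\prec N\eta,\qquad \av{|G(x+\ii\eta)|}\prec1 .
\end{equation}
If $t'=t$, then for the same $x$,
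\begin{equation}\label{eq:rigid}
\#\{k:s_k>x\}=N\rho((x,\infty))+O_\prec(1).
\end{equation}
\end{proposition}

We need to test $G$ against vectors that depend on $\tilde X$. We therefore freeze the shared noise $\tilde PW\tilde P$ and average over the rest only. Put
\begin{equation}\label{eq:R}
\cS_1[Q]:=\cS[Q]-\tilde P\,\cS[\tilde PQ],\qquad
R(z):=\left(\cA+\tilde PW\tilde P-z-t\,\cS_1[\Gamma(z)]\right)^{-1}.
\end{equation}
The matrix $R$ acts on the range of $P$ and is a function of $\tilde X$.

\begin{proposition}\label{prop:cond}
For $|\Re z-\gamma|\le c_0$ and $0\le\eta\le1$, we have $\|R(z)\|\le C(1+\|\tilde PW\tilde P\|)^2$. Let $x,y$ be vectors of bounded norm that are functions of $\tilde X$. If moreover $\eta\ge N^{-1+\xi}$, then
\begin{equation}\label{eq:cond}
\bk x{(G-R)y}\prec(N\eta)^{-1/2}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:deloc}
\max_{k:\,|s_k-\gamma|\le c_0}|\bk x{w_k}|\prec N^{-1/2}.
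\end{equation}
\end{proposition}

These statements are proved in Appendices \ref{app:Dyson} and \ref{app:local}.

Finally we record a perturbation formula. Let $s_j$ be simple, and let $\mathcal C$ be a circle centred at $s_j$ with all other eigenvalues outside. Let $\cE=\Pi\cE\Pi$, where $\Pi$ is an orthogonal projection, and suppose that $\|\cE\|\,\|\Pi G\Pi\|\le1/2$ on $\mathcal C$. On this circle,
\begin{equation}\label{eq:Neumann}
(H+P\cE P-z)^{-1}=G-G\cE_zG,\qquad \cE_z:=\sum_{k\ge0}\cE(-G\cE)^k=\Pi\cE_z\Pi,\qquad\|\cE_z\|\le2\|\cE\|.
\end{equation}
No eigenvalue crosses $\mathcal C$ when $\cE$ is multiplied by a factor going from $0$ to $1$. Hence $\mathcal C$ encloses exactly one perturbed eigenvalue, which still has label $j$ if $\cE$ is real symmetric. Its Riesz projection sends $w_j$ to
\begin{equation}\label{eq:pert}
w_j-\frac1{2\pi\ii}\oint_{\mathcal C}G(z)\,\cE_z\,w_j\,\frac{dz}{z-s_j}.
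\end{equation}

\section{Limiting Law of the Overlaps}\label{sec:main}
\subsection{The General Case}

For a deterministic real square matrix $D$ of size $M+N$, set
\[
Z_{ij}(D):=2\sqrt N\,\bk{\tilde w_i}{Dw_j}.
\]
Thus $Z_{ij}(E_1)=\sqrt N\bk{\tilde u_i}{u_j}$ and $Z_{ij}(E_2)=\sqrt N\bk{\tilde v_i}{v_j}$. Introduce the following functions of $(z,\tilde z)$:
\begin{gather*}
T(D,D'):=\av{\tilde\Gamma(\tilde z)D\Gamma(z)D'^T},\qquad \mathsf T_{ab}:=T(E_a,E_b),\qquad \sigma:=\begin{pmatrix}0&1\\1&0\end{pmatrix},\\
S_{D,D'}(z,\tilde z):=T(D,D')+t\sum_{a,b=1}^2T(D,E_a)\left[(\sigma-t\mathsf T)^{-1}\right]_{ab}T(E_b,D').
\end{gather*}
Appendix \ref{app:Dyson} shows that, on the domains of Lemma \ref{lem:Dyson} and their complex conjugates,
\begin{equation}\label{eq:twostab}
|\mathsf d|\ge c,\qquad\text{where }\ \mathsf d:=(1-t\mathsf T_{12})^2-t^2\,\mathsf T_{11}\mathsf T_{22}=-\det(\sigma-t\mathsf T).
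\end{equation}
For bulk indices $i$ of $\tilde X$ and $j$ of $X$, we can therefore define the bounded symmetric form
\begin{equation}\label{eq:Sigma}
\Sigma_{ij}(D,D'):=\frac{2\,\Re\left[S_{D,D'}(\gamma_j-\ii0,\tilde\gamma_i+\ii0)-S_{D,D'}(\gamma_j+\ii0,\tilde\gamma_i+\ii0)\right]}{\pi^2\rho(\gamma_j)\,\tilde\rho(\tilde\gamma_i)} .
\end{equation}

\begin{theorem}\label{thm:main}
Assume (H1)--(H3) and fix $p\ge1$. There are $c,C>0$, depending only on $p$, $\kappa$ and $(C_k)$, with the following property. For all bulk indices $i_1,\dots,i_p$ of $\tilde X$ and $j_1,\dots,j_p$ of $X$, with repetitions allowed, and all deterministic real matrices $D_r$ of norm at most one,
\begin{equation}\label{eq:Wick}
\left|\,\E\prod_{r=1}^pZ_{i_rj_r}(D_r)-\sum_{\varpi}\ \prod_{\{r,r'\}\in\varpi}\delta_{i_ri_{r'}}\,\delta_{j_rj_{r'}}\,\Sigma_{i_rj_r}(D_r,D_{r'})\right|\le CN^{-c}.
\end{equation}
The sum runs over the pairings $\varpi$ of $\{1,\dots,p\}$. In particular, along any sequence on which these covariances converge, the overlaps converge jointly to a centred Gaussian vector whose components with distinct pairs $(i,j)$ are independent.
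\end{theorem}

Let us check that the case $p=2$ contains the general formulas of \cite{AA}. Inverting the $2\times2$ matrix gives
\begin{equation}\label{eq:Sab}
S_{E_a,E_a}=\frac{\mathsf T_{aa}}{\mathsf d},\qquad S_{E_1,E_2}=\frac{\mathsf T_{12}(1-t\mathsf T_{12})+t\,\mathsf T_{11}\mathsf T_{22}}{\mathsf d}.
\end{equation}
Take $X=Y$ and write $z+t\cS[\Gamma]=\omega_1E_1+\omega_2E_2$. The spectral variables of \cite{AA} are our $z^2$ and $\tilde z^2$. Block inversion turns \eqref{eq:Dyson} into their equations (2.5) and (2.7), with $z_t=\omega_1/z$ and $z_t'=z\omega_2$, and likewise with tildes. It also gives
\[
\mathsf T_{22}=\omega_1\tilde\omega_1S_V^0,\qquad \mathsf T_{11}=\omega_2\tilde\omega_2S_U^0,\qquad \mathsf T_{12}=S_W^0,
\]
where their initial transforms are evaluated at $(\omega_1\omega_2,\tilde\omega_1\tilde\omega_2)$. So the three functions in \eqref{eq:Sab} are their $z\tilde zS_U$, $z\tilde zS_V$ and $S_W$. Our densities are theirs multiplied by $2\gamma_j$ and $2\alpha\tilde\gamma_i$. Hence
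\[
\Sigma_{ij}(E_1,E_1)=\bar U,\qquad\Sigma_{ij}(E_2,E_2)=\bar V,\qquad\Sigma_{ij}(E_1,E_2)=\bar W .
\]
The right-hand sides are given by \cite[(3.2)]{AA} at $(\mu,\lambda)=(\tilde\gamma_i^2,\gamma_j^2)$, computed with the actual matrix $A$ and the actual ratios. No limit of $A$ is required.

\medskip
We turn to the proof. From now on,
\[
\epsilon:=10^{-3},\qquad \tau:=N^{-\epsilon},\qquad K:=\lceil N^\epsilon\rceil .
\]
We call the noise \emph{Gaussian-divisible} if $B=B^0+\sqrt\tau\,g$, where $g$ is a standard Gaussian matrix independent of $B^0$, and $B^0$ has independent centred entries of variance $t-\tau$ with bounded moments. The next three lemmas assume Gaussian-divisible noise.

Given at most $p$ bulk indices $j$, their \emph{windows} are the maximal runs of consecutive integers in the union of the intervals $[j-K,j+K]$. A \emph{window rotation} is an orthogonal matrix $\sO$ that is block diagonal along the windows and is the identity elsewhere. If $X=U\diag(s)V^T$, let $Y^\sO$ be the matrix $Y$ in which this block is replaced by $U\sO\diag(s)\sO^TV^T$.

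\begin{lemma}\label{lem:rot}
For large $N$ and every deterministic window rotation $\sO$, the total variation distance between the laws of $Y$ and $Y^\sO$ is at most $N^{-\epsilon}$.
\end{lemma}

\begin{lemma}\label{lem:gap}
Let $\Lambda_j:=N^{-2}\sum_{k\ne j}(s_k-s_j)^{-2}$. For a bulk index $j$ and fixed $\delta\in(0,1)$, we have $\mathbb P(\Lambda_j>N^{2\delta})\prec N^{-\delta}$.
\end{lemma}

\begin{lemma}\label{lem:win}
Let $\cW\ni j$ and $\tilde\cW\ni i$ be windows of bulk indices. For real bounded vectors $x,y$ that are functions of $\tilde X$,
\begin{equation}\label{eq:win1}
\frac N{|\cW|}\sum_{k\in\cW}\bk x{w_k}\bk y{w_k}=\frac{\bk x{\Im R(\gamma_j)\,y}}{\pi\rho(\gamma_j)}+O_\prec(K^{-1/4}).
\end{equation}
For $\|D\|,\|D'\|\le1$ and $Q_j:=\frac4{\pi\rho(\gamma_j)}D\,\Im R(\gamma_j)\,D'^T$,
\begin{equation}\label{eq:win2}
\E\,\Big|\frac1{|\tilde\cW|}\sum_{l\in\tilde\cW}\bk{\tilde w_l}{Q_j\tilde w_l}-\Sigma_{ij}(D,D')\Big|\prec K^{-1/4}.
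\end{equation}
\end{lemma}

Lemma \ref{lem:win} is proved in Appendix \ref{app:two}, and the other two in Appendix \ref{app:rot}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\cP$ be the product in \eqref{eq:Wick}. If an index occurs an odd number of times among the $i_r$, or among the $j_r$, both terms in \eqref{eq:Wick} vanish. We may thus assume that $\cP$ does not depend on the random signs. By \eqref{eq:rigid} and \eqref{eq:deloc}, $\cP\prec1$. Appendix \ref{app:comp} reduces the theorem to Gaussian-divisible noise, which we now assume.

\emph{Step 1: rotating the singular vectors of $X$.} Let $\sO$ have independent Haar blocks on the windows of the $j_r$, independently of $Y$. In $Y^\sO$, the vector $w_j$ becomes $\sum_k\sO_{kj}w_k$, and $\tilde H$ becomes $\tilde H+\tilde P\cE\tilde P$, where
\[
\cE:=\mathrm h(U\Xi V^T),\qquad \Xi:=\sO\diag(s)\sO^T-\diag(s).
\]
By \eqref{eq:rigid}, $\|\cE\|=\|\Xi\|\prec K/N$. Moreover $\cE=\Pi\cE\Pi$, where $\Pi$ projects on the span of the vectors $E_aw_k$ with $k$ in a window. By \eqref{eq:deloc}, $\|\Pi\tilde w_l\|^2\prec K/N$ for \emph{every} eigenvector $\tilde w_l$ of $\tilde H$.

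By Lemma \ref{lem:gap}, outside an event of probability $O_\prec(N^{-\epsilon})$ we have $\tilde\Lambda_i\le N^{2\epsilon}$ for $i=i_1,\dots,i_p$. On the circle $|z-\tilde s_i|=N^{-1-\epsilon}/2$ we then get
\[
\|\tilde G(z)\Pi\|^2\le\sum_l\frac{\|\Pi\tilde w_l\|^2}{|\tilde s_l-z|^2}\prec KN^{1+2\epsilon}.
\]
Thus \eqref{eq:pert} applies to $\tilde H$. Up to a sign, $\tilde w_i$ moves by at most
\[
C\sup_z\|\tilde G(z)\Pi\|\,\|\cE\|\,\|\Pi\tilde w_i\|\prec K^2N^{-1+\epsilon}.
\]
The overlaps of $Y^\sO$ are therefore, up to signs and an error $O(N^{-1/3})$,
\[
\hat Z_r:=\sum_k\sO_{kj_r}Z_{i_rk}(D_r).
\]

\emph{Step 2: averaging over the rotation.} For a window $\cW$, let $\mathsf g$ have independent $\mathcal N(0,1/|\cW|)$ entries, with rows indexed by $\cW$ and one column for each distinct $j_r\in\cW$. The corresponding columns of $\sO$ can be realised as $\mathsf g(\mathsf g^T\mathsf g)^{-1/2}$, and $\mathsf g^T\mathsf g=I+O_\prec(K^{-1/2})$. Since $Z_{i_rk}(D_r)\prec1$, it follows that
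\[
\hat Z_r=\sum_{k\in\cW}\mathsf g_{kj_r}Z_{i_rk}(D_r)+O_\prec(K^{-1/2})\prec1 .
\]
Lemma \ref{lem:rot} and Step 1 now give $\E\cP=\E\prod_r\hat Z_r+O_\prec(N^{-\epsilon})$. Conditionally on $Y$ and the signs, the sums above are jointly Gaussian. Two of them are uncorrelated if their indices $j$ differ. By \eqref{eq:win1}, the covariance of those with data $(i,j,D)$ and $(i',j,D')$ is
\[
\bk{\tilde w_i}{Q_j\tilde w_{i'}}+O_\prec(K^{-1/4}).
\]
By Wick's formula, it remains to prove that
\begin{equation}\label{eq:QUE}
\E\left|\bk{\tilde w_i}{Q_j\tilde w_{i'}}-\delta_{ii'}\Sigma_{ij}(D,D')\right|\prec K^{-1/4}.
\end{equation}

\emph{Step 3: rotating the singular vectors of $\tilde X$.} The variable in \eqref{eq:QUE} is a function of $\tilde X$ and is bounded w.o.p. We truncate it at a large constant and apply a Haar window rotation to $\tilde X$. By Lemma \ref{lem:rot}, its expectation changes by $O(N^{-\epsilon})$. The rotation changes $\tilde X$, and hence $Q_j$, by $O_\prec(K/N)$ in norm. The Gaussian representation of Step 2 and the concentration of Gaussian quadratic forms show that the rotated value of $\bk{\tilde w_i}{Q_j\tilde w_{i'}}$ is
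\[
\frac{\delta_{ii'}}{|\tilde\cW|}\sum_{l\in\tilde\cW}\bk{\tilde w_l}{Q_j\tilde w_l}+O_\prec(K^{-1/2}),
\]
where $\tilde\cW$ is the window of $i$. Now \eqref{eq:win2} gives \eqref{eq:QUE}, and so \eqref{eq:Wick}. The last assertion of the theorem follows by the method of moments.
\end{proof}

\subsection{The Marchenko-Pastur Case}

Let $X=Y$ and $A=0$, fix $t$, and let $(N/M,\tilde n/N,\tilde m/M)\to(q,\alpha,\beta)$, with positive finite limits and $\alpha\beta<1$. Suppose that $\gamma_j^2\to\lambda$ and $\tilde\gamma_i^2\to\mu$, where
\[
\bar\lambda:=\lambda-\Big(1+\frac1q\Big)t,\qquad\bar\mu:=\mu-\Big(\alpha+\frac\beta q\Big)t
\]
satisfy $|\bar\lambda|<2t/\sqrt q$ and $|\bar\mu|<2t\sqrt{\alpha\beta/q}$. These inequalities describe the interiors of the Marchenko-Pastur supports, so $i$ and $j$ are bulk indices for some $\kappa$. With
\[
\mathsf K:=(1-\alpha\beta)^2t^2+q(\bar\lambda-\bar\mu)(\alpha\beta\bar\lambda-\bar\mu),
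\]
the functions of \cite[(3.3)]{AA} are
\begin{equation}\label{eq:MP}
\begin{aligned}
\bar U&=\frac{qt}{\mathsf K}\Big[(1-\beta)\bar\mu+\beta(1-\alpha)\bar\lambda+(1-\alpha\beta)\Big(1+\frac\beta q\Big)t\Big],\\
\bar V&=\frac{qt}{\mathsf K}\Big[(1-\alpha)\bar\mu+\alpha(1-\beta)\bar\lambda+(1-\alpha\beta)\Big(\alpha+\frac1q\Big)t\Big],\\
\bar W&=\frac{qt}{\mathsf K}\,(1-\alpha\beta)\sqrt{\lambda\mu}.
\end{aligned}
\end{equation}

\begin{corollary}\label{cor:MP}
In this setting, under (H1), $\sqrt N(\bk{\tilde u_i}{u_j},\bk{\tilde v_i}{v_j})$ converges in law and in moments to a centred Gaussian pair with variances $\bar U,\bar V$ and covariance $\bar W$. Moreover,
\[
\bar U\bar V-\bar W^2=\frac{q(1-\alpha)(1-\beta)t^2}{\mathsf K}
\]
and
\[
\mathbb P\big(\bk{\tilde u_i}{u_j}\bk{\tilde v_i}{v_j}<0\big)\longrightarrow\frac1\pi\arctan\sqrt{\frac{(1-\alpha)(1-\beta)\,\mathsf K}{q(1-\alpha\beta)^2\lambda\mu}} .
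\]
\end{corollary}

The computation is in Appendix \ref{app:MP}. Each rescaled squared overlap thus tends to a multiple of a $\chi_1^2$ variable and does not concentrate around its mean. The left and right overlaps are asymptotically proportional exactly when $\alpha=1$ or $\beta=1$.

\appendix
\section*{Appendices}

\section{The Dyson Equation}\label{app:Dyson}

\subsection{Proof of Lemma \ref{lem:Dyson}}
The matrix $\Gamma$ is symmetric. Put $g_a:=\av{\Gamma E_a}$ and $y_a:=\Im g_a>0$. Multiply $(\cA-z-t\cS[\Gamma])\Gamma=P$ by $J$ and take the trace. Since $J\cA$ is antisymmetric, we obtain the first equality in
\begin{equation}\label{eq:chiral}
g_1-g_2=-\frac{m-n}{Nz}=\av{GJ}.
\end{equation}
The second follows in the same way from $(H-z)G=P$. We also have
\begin{equation}\label{eq:Ward}
\Im\Gamma=\Gamma(\eta+t\cS[\Im\Gamma])\Gamma^*,\qquad\text{so}\qquad y\ge tF\sigma y,\quad F_{ab}:=N^{-1}\|E_a\Gamma E_b\|_\HS^2 ,
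\end{equation}
where the inequality is componentwise.

Consider a point with $\min_ay_a\ge y_*>0$ and $\kappa/2\le|z|\le C$. The constants below depend on $y_*$. Equation \eqref{eq:Dyson} gives $\|\Gamma\|\le1/(ty_*)$, and then $\|\Gamma^{-1}\|\le C$. By \eqref{eq:Ward}, $\Im\Gamma\ge cP$. Choose $a$ with $y_a$ minimal. Then $t(F_{a1}+F_{a2})\le1$ by \eqref{eq:Ward}, so
\[
t\,\Re\av{\Gamma^2E_a}=t(F_{a1}+F_{a2})-2t\av{(\Im\Gamma)^2E_a}\le1-c .
\]
This is \eqref{eq:stab} at such a point. Next, $\partial_z\Gamma=\Gamma(1+t\cS[\partial_z\Gamma])\Gamma$, and $\partial_z(g_1-g_2)$ is bounded by \eqref{eq:chiral}. Hence $(1-t\av{\Gamma^2E_a})\partial_zg_a=O(1)$, and $\|\partial_z\Gamma\|\le C$.

By the bulk condition and \eqref{eq:chiral}, $\min_ay_a(\gamma+\ii\eta)\ge\kappa/3$ for small $\eta$. The derivative bound with $y_*=\kappa/4$ shows, by continuity along segments, that $\min_ay_a\ge\kappa/4$ on an upper half-disc of fixed radius $2c_0$ around $\gamma$. Each $g_a$ is thus the Stieltjes transform of a positive measure with density at least $\kappa/(4\pi)$ on $(\gamma-2c_0,\gamma+2c_0)$. Consequently $\min_ay_a\ge c$ on the whole rectangle, and the previous paragraph applies there. \qed

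\subsection{Proof of (\ref{eq:twostab})}
Put $r(F):=F_{12}+\sqrt{F_{11}F_{22}}$, the spectral radius of $F\sigma$. Since $y$ has positive entries, \eqref{eq:Ward} implies $t\,r(F)\le1$. Likewise $t\,r(\tilde F)\le1$.

Let $F'_{ab}:=N^{-1}\|E_a\tilde P\Gamma\tilde PE_b\|_\HS^2\le F_{ab}$. The diagonal entries of $\Gamma$ on the range of $P$ have modulus at least $c$. So $F_{11},F_{22}\ge c$, and (H3) gives $F'_{aa}\le F_{aa}-c$ for some $a$. Therefore $t\,r(F')\le1-c$. By Cauchy-Schwarz, $|\mathsf T_{ab}|^2\le\tilde F_{ab}F'_{ab}$, and then
\[
t\left(|\mathsf T_{12}|+\sqrt{|\mathsf T_{11}\mathsf T_{22}|}\right)\le t\sqrt{r(\tilde F)\,r(F')}\le1-c' .
\]
This gives $|\mathsf d|\ge c'^2$. \qed

\section{Local Laws}\label{app:local}

We use the following case of a theorem of Erd\H os, Kr\"uger and Schr\"oder \cite[Theorem 4.1]{EKS}. A closely related estimate is \cite[Theorem 1.5]{HKR}.

\begin{theorem}[\cite{EKS}]\label{thm:EKS}
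Let $\cA$ and $W$ be real symmetric matrices of dimension comparable to $N$. Suppose that $\cA$ is deterministic with $\|\cA\|\le C$, and that the upper triangular entries of $\sqrt NW$ are independent and centred with uniformly bounded moments. No lower bound on their variances is needed. Put $G=(\cA+W-z)^{-1}$ and $\cD=(W+\cS_W[G])G$, where $\cS_W$ is the linear map $Q\mapsto\E[WQW]$. If $|z|\le C$, $\eta\ge N^{-1+\xi}$ and $G=O_\prec(\phi)$ with $1\le\phi\le N^{1/10}$, then
\[
\cD=O_\prec\big(\phi^{C}(N\eta)^{-1/2}\big),\qquad \av{Q\cD}\prec\phi^{C}(N\eta)^{-1}
\]
for deterministic bounded $Q$.
\end{theorem}

In our two applications, $\cS_W$ differs from $t'\cS$, respectively $t\cS_1$, by transposed terms such as the last one in \eqref{eq:cov}. By the Ward identity $G^*G=\Im G/\eta$, these contribute $O_\prec(\phi/(N\eta))$ to $\cD$. We therefore omit them. We also use a standard consequence of the monotonicity of $\eta\,\Im G$: if $G=O_\prec(1)$ at $x+\ii\eta$, then $G=O_\prec(\phi)$ on the segment from there down to $x+\ii\eta/\phi$.

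\subsection{Proof of Proposition \ref{prop:local}}
By \eqref{eq:chiral}, $h:=\av{(G-\Gamma)E_a}$ does not depend on $a$. The identity $G=\Gamma-\Gamma(W+t\cS[\Gamma])G$ becomes
\begin{equation}\label{eq:self}
G-\Gamma=-\Gamma\cD+th\,\Gamma G+(t'-t)\,\Gamma\cS[G]G .
\end{equation}
First let $L\le\eta\le N$, with $L$ a large constant. The matrix $\cD$ is unchanged when $H$ and $z$ are divided by $\eta$. Theorem \ref{thm:EKS} thus gives $\cD=O_\prec(N^{-1/2})$ and $\av{Q\cD}\prec N^{-1}$. Since $\|\Gamma\|,\|G\|\le1/\eta$, we have $|t\av{E_a\Gamma G}|\le1/2$. So \eqref{eq:self} gives $h\prec\Psi$, and then \eqref{eq:local}.

Now suppose that \eqref{eq:local} holds at a height $\eta_0\le L$. Take $\phi=N^\delta$, with $\delta$ small in terms of $\xi$. Then $G=O_\prec(\phi)$ for $\eta\in[\eta_0/\phi,\eta_0]$, and within the domain \eqref{eq:self} gives
\[
\av{Q(G-\Gamma)}=th\av{Q\Gamma G}+O_\prec(\phi^C\Psi).
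\]
Apply this with $Q=E_a$ and then with $Q=E_a\Gamma$:
\[
\left(1-t\av{\Gamma^2E_a}\right)h=t^2h^2\av{E_a\Gamma^2G}+O_\prec(\phi^C\Psi).
\]
By \eqref{eq:stab}, $|h|\prec\phi|h|^2+\phi^C\Psi$ on the whole segment. As $h$ is continuous and is $O_\prec(\Psi)$ at $\eta_0$, we get $h\prec\phi^C\Psi$. Then \eqref{eq:self} gives $G=O_\prec(1)$. Repeating the argument with $\phi=1$ proves \eqref{eq:local} on the segment. A bounded number of such steps covers the domain.

The first bound in \eqref{eq:count} follows from $\#\{k:|s_k-x|\le\eta\}\le2N\eta\,\Im\av{G(x+\ii\eta)}$, since $\xi$ is arbitrary. The second follows by a dyadic decomposition. For \eqref{eq:rigid}, take $\eta=N^{-1+\xi}$ and write
\[
\int\arctan\frac{s-x}\eta\,\Big(\sum_k\delta_{s_k}-N\rho\Big)(ds)=N\int_\eta^\infty\Re\av{(G-\Gamma)(x+\ii y)}\,dy\prec1 .
\]
Here the range $y\ge N$ contributes $O(1)$, because both measures have mass $m+n$ and, w.o.p., bounded support. Replacing the arctangent by $\frac\pi2\operatorname{sgn}(s-x)$ changes the integrand by at most $C\eta/(\eta+|s-x|)$. This costs $O_\prec(N\eta)$, by \eqref{eq:count} and Lemma \ref{lem:Dyson}. The equality of the masses gives \eqref{eq:rigid}. \qed

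\subsection{Proof of Proposition \ref{prop:cond}}
Suppose that (H3) holds for the rows; the other case is symmetric. The matrix $\Omega:=z+t\cS_1[\Gamma]$ is diagonal. Its entry at a given row is $z+\frac tN\sum_k\Gamma_{kk}$, where $k$ runs over the columns in which this row has an entry selected for $X$ but not for $\tilde X$. The same holds with rows and columns exchanged.

By \eqref{eq:stab}, $\Im\Omega\ge cE_2P$. If the sum for a row has $l$ terms, that entry has imaginary part at least $cl/N$ and modulus at least $|z|-Cl/N$. So its modulus is at least $c$. Now let $x=Rf$. Taking imaginary parts in $x^*R^{-1}x$ gives $\|E_2x\|^2\le C\|f\|\|x\|$. The first block of the equation gives
\[
\|E_1x\|\le C(1+\|\tilde PW\tilde P\|)\|E_2x\|+C\|f\| .
\]
Together these prove the bound on $\|R\|$.

Put $W_1:=W-\tilde PW\tilde P$ and $\cD_1:=(W_1+t\cS_1[G])G$. Then
\begin{equation}\label{eq:GR}
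G-R=-R\cD_1+tR\,\cS_1[G-\Gamma]\,G .
\end{equation}
By \eqref{eq:local}, $\cS_1[G-\Gamma]$ is a combination of four fixed projections with coefficients $O_\prec(1/(N\eta))$. By Markov's inequality, this remains true conditionally on $\tilde X$, uniformly for $\tilde X$ in a set of overwhelming probability on which $\|\tilde PW\tilde P\|\le C$. Fix such a value of $\tilde X$. Then $R$ is deterministic and bounded, and Theorem \ref{thm:EKS} applies with mean $\cA+\tilde PW\tilde P$ and noise $W_1$. So \eqref{eq:GR} shows that
\[
G=O_\prec(\phi)\quad\Longrightarrow\quad G-R=O_\prec\big(\phi^C(N\eta)^{-1/2}\big).
\]
Starting from $\eta=1$ and descending by factors $N^\delta$ as above, we obtain \eqref{eq:cond}. Finally, for real $x$ we have $\bk x{w_k}^2\le\eta\,\Im\bk x{G(s_k+\ii\eta)x}$, which gives \eqref{eq:deloc}. \qed

\section{Estimates with Two Resolvents}\label{app:two}

In this appendix and the next, the noise is Gaussian-divisible. Set
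\[
\theta:=N^{-1/10},\qquad\ell:=\theta^{1/4},\qquad\tau':=\tau-\theta .
\]
Let $\cV$ be the part of $H$ coming from $\sqrt\tau\,g$. Split $\sqrt\tau\,g$ into independent Gaussian matrices of variances $\tau'$ and $\theta$, and write accordingly $\cV=\cV'+\cV''$. Let $H':=H-\cV''$, with resolvent $G'$. Proposition \ref{prop:local} applies to $H'$, and $\|\cV''\|\le C\sqrt\theta$ w.o.p. For a bulk point $\gamma$, put $z^\sharp:=\gamma+\frac\theta2\av{\Gamma(\gamma)}$, so that $\Im z^\sharp\asymp\theta$.

Since $J$ anticommutes with $H$,
\begin{equation}\label{eq:GJG}
G(z_1)JG(z_2)=-\frac{G(z_1)J+JG(z_2)}{z_1+z_2}.
\end{equation}

\subsection{Transport along a Characteristic}

\begin{lemma}\label{lem:flow}
Let $Q$ be a real symmetric function of $H'$ with $0\le Q\le C$ w.o.p. If $|z-\gamma|\le N^{-1/2}$ and $\eta\ge N^{-1+\xi}$, then
\[
\av{QG(z)}-\av{QG'(z^\sharp)}\prec(N\eta)^{-1/2}\,\Im\av{QG'(z^\sharp)}+\theta .
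\]
\end{lemma}

\begin{proof}
We may set $Q=0$ where the bound on $Q$ fails. Realise $\cV''$ as a Brownian motion at time $\theta$, and let $H_s$ be the resulting path from $H'$ to $H$. Put
\[
z_s:=z+\tfrac{\theta-s}2\av{\Gamma(\gamma)},\qquad G_s:=(H_s-z_s)^{-1},\qquad\psi_s:=\av{QG_s}.
\]
Then $\eta_s:=\Im z_s\asymp\eta+\theta-s$. Since $\cS[G]=\frac12\av G-\frac12\av{GJ}J$, It\^o's formula and \eqref{eq:cov} show that the drift of $\psi_s$ is
\[
\tfrac12\av{G_s-\Gamma(\gamma)}\av{QG_s^2}-\tfrac12\av{G_sJ}\av{QG_sJG_s}+\tfrac1N\av{QG_s(E_1G_sE_2+E_2G_sE_1)G_s}.
\]
The Ward identity gives $\|G_sQ^{1/2}\|_\HS^2=N\Im\psi_s/\eta_s$. Hence $|\av{QG_sQ_1G_s}|\le\|Q_1\|\,\Im\psi_s/\eta_s$ for any matrix $Q_1$. By \eqref{eq:local} and Lemma \ref{lem:Dyson}, $\av{G_s-\Gamma(\gamma)}\prec(N\eta_s)^{-1}+\theta$. The middle term is $O_\prec(1)$ by \eqref{eq:chiral}, \eqref{eq:GJG} and \eqref{eq:count}. The drift is therefore
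\[
O_\prec\Big(\Big(\frac1{N\eta_s^2}+\frac\theta{\eta_s}\Big)\Im\psi_s+1\Big).
\]
The quadratic variation grows at rate at most $CN^{-3}\|G_sQG_s\|_\HS^2\le C(\Im\psi_s)^2/(N\eta_s^2)$.

Fix a small $\xi'>0$, put $a:=\Im\psi_0+N^{\xi'}\theta$, and stop when $\Im\psi_s$ reaches $2a$. The Burkholder-Davis-Gundy inequality, conditionally on $H'$, gives up to this time
\[
\sup_s|\psi_s-\psi_0|\prec\big((N\eta)^{-1/2}+\theta\big)a+\theta .
\]
The supremum is thus smaller than $a/2$ w.o.p., and the process is not stopped. To conclude, note that $\xi'$ is arbitrary, that $\psi_0\prec1$, and that $|\psi_0-\av{QG'(z^\sharp)}|\le CN^{-1/2}\theta^{-2}\le C\theta$.
\end{proof}

\subsection{The Gaussian Component in the Eigenbasis}

The next lemma is a weak form of eigenstate thermalisation (compare \cite{CES}) for the random observable $\cV$.

\begin{lemma}\label{lem:ETH}
For each bulk point $\gamma$ there is a deterministic real $b=O(\tau)$ such that, for $N^{-1+\xi}\le\eta\le N^{-1/2}$ and $I:=\{k:|s_k-\gamma|\le\eta\}$,
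\[
\E\sum_{k,l\in I}\big(\bk{w_k}{\cV w_l}+b\,\delta_{kl}\big)^2\prec N\eta\,\ell .
\]
\end{lemma}

\begin{proof}
Put $L_0:=2\tau'\cS[\Re\Gamma(\gamma)]$ and $\cB:=\cV'+L_0$. By \eqref{eq:half}, $\bk{w_k}{L_0w_l}=b\,\delta_{kl}$ on $I$, with $b=O(\tau)$. The contribution of $\cV''$ is at most $|I|\,\|\cV''\|^2\prec N\eta\,\theta$. It remains to bound $\sum_{k,l\in I}\bk{w_k}{\cB w_l}^2$.

Since $\eta\le\ell$ and $\|\cV''\|\le C\ell^2$ w.o.p.,
\[
\sum_{k\in I}w_kw_k^T\le2\ell\,\Im G(\gamma+\ii\ell)\le2\ell\,\Im G'(\gamma+\ii\ell)+C\ell .
\]
The matrix $Q:=\ell\,\cB\,\Im G'(\gamma+\ii\ell)\,\cB$ is nonnegative, bounded w.o.p.\ and independent of $\cV''$. The proof of Lemma \ref{lem:flow} applies to it unchanged, after conditioning on $(H',\cV')$. Hence
\begin{align*}
\sum_{k,l\in I}\bk{w_k}{\cB w_l}^2&\le2\sum_{l\in I}\bk{w_l}{Qw_l}+C\ell|I|\le4N\eta\,\Im\av{QG(\gamma+\ii\eta)}+C\ell|I|\\
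&\prec N\eta\big(\Im\av{QG'(z^\sharp)}+\ell\big).
\end{align*}
It is thus enough to show that
\begin{equation}\label{eq:BGBG}
\E\av{\cB G_1\cB G_2}\prec1,\qquad G_a:=G'(z_a),\quad z_1=\gamma\pm\ii\ell,\quad z_2=z^\sharp .
\end{equation}
Let $\iota\in\{0,1\}$ and let $Q_1$ be deterministic and bounded. Gaussian integration by parts in the first factor $\cV'$, together with \eqref{eq:cov}, gives
\[
\E\av{(\cV'+\tau'\cS[G_1+G_2])\,G_1(\iota\cV'+Q_1)G_2}=\iota\tau'\,\E\av{\cS[G_1]G_2}+O(N^{-1}\theta^{-3})\prec1 .
\]
By \eqref{eq:local} and \eqref{eq:count}, we can replace $\tau'\cS[G_1+G_2]$ by $L:=\tau'\cS[\Gamma(z_1)+\Gamma(z_2)]$ at a cost $O_\prec(\theta/\ell)$. Now expand $\cB=(\cV'+L)+(L_0-L)$ twice. The two cross terms are equal by transposition, so
\[
\E\av{\cB G_1\cB G_2}=\E\av{(L_0-L)G_1(L_0-L)G_2}+O_\prec(1).
\]
If $z_1=\gamma-\ii\ell$, then $\|L_0-L\|\le C\ell$ and the last trace is $O_\prec(\ell)$. If $z_1=\gamma+\ii\ell$, write the middle factor $L_0-L$ as a bounded combination of $J$ and the identity. The first part is $O_\prec(1)$ by \eqref{eq:GJG}. For the second, use $G_1G_2=(G_1-G_2)/(z_1-z_2)$ with $|z_1-z_2|\asymp\ell$. It is $O_\prec(1)$ by \eqref{eq:local} and the Lipschitz bound on $\Gamma$. This proves \eqref{eq:BGBG}.
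\end{proof}

\subsection{The Mixed Trace}

Let $\gamma$ and $\tilde\gamma$ be bulk points of $X$ and $\tilde X$. Let $R'$ be the matrix \eqref{eq:R} at $z=\gamma\pm\ii0$, with $W$ replaced by $W':=W-\cV''$. It is a function of $\tilde H'$, and $\|R'-R\|\prec\sqrt\theta$.

\begin{lemma}\label{lem:mixed}
Let $\mathsf s(D,D'):=\av{\tilde G'(\tilde z^\sharp)DR'D'^T}$, with $\|D\|,\|D'\|\le1$. Then
\[
\E\left|\mathsf s(D,D')-S_{D,D'}(\gamma\pm\ii0,\tilde\gamma+\ii0)\right|\prec\sqrt\theta .
\]
\end{lemma}

\begin{proof}
We evaluate $\tilde G'$ and $\tilde\Gamma$ at $\tilde z^\sharp$, and put $t':=t-\theta$. By \eqref{eq:count}, $\mathsf s\prec1$. Comparing \eqref{eq:local} and \eqref{eq:cond} at height $N^{-1/3}$, and using Lipschitz continuity, we find $R(\gamma)-\Gamma(\gamma)=O_\prec(N^{-1/3})$. Hence
\begin{equation}\label{eq:RGamma}
\av{\tilde\Gamma DR'D'^T}=T(D,D')+O_\prec(\sqrt\theta).
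\end{equation}
Write $\tilde W'=\sum_ex_e\Delta_e$, so that $\partial_e\tilde G'=-\tilde G'\Delta_e\tilde G'$ and $\partial_eR'=-R'\Delta_eR'$. The second formula also holds when $e$ is not selected for $X$, as both sides then vanish. The identity $\tilde G'=\tilde\Gamma-\tilde\Gamma(\tilde W'+t\cS[\tilde\Gamma])\tilde G'$ gives
\[
\mathsf s(D,D')=\av{\tilde\Gamma DR'D'^T}-t\av{\tilde\Gamma\cS[\tilde\Gamma]\tilde G'DR'D'^T}-\sum_ex_ef_e,\qquad f_e:=\av{\tilde\Gamma\Delta_e\tilde G'DR'D'^T}.
\]
Since $\Delta_e$ has rank two, Proposition \ref{prop:cond} gives $|\partial_e^2f_e|\le CN^{-1}\theta^{-3}(1+\|\tilde W'\|)^6$ everywhere. By Taylor's formula at $x_e=0$,
\[
\E[x_ef_e]=\frac{t'}N\,\E[\partial_ef_e]+O(N^{-5/2}\theta^{-3}).
\]
We sum over $e$ using \eqref{eq:cov}, whose last term contributes $O(N^{-1}\theta^{-2})$:
\begin{align*}
\E\,\mathsf s(D,D')={}&\E\av{\tilde\Gamma DR'D'^T}+\E\av{\tilde\Gamma\,\cS[t'\tilde G'-t\tilde\Gamma]\,\tilde G'DR'D'^T}\\
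&+t'\sum_{a=1}^2\E\big[\mathsf s(D,E_a)\av{\tilde\Gamma E_{3-a}R'D'^T}\big]+O(N^{-1/5}).
\end{align*}
The second term is $O_\prec(\theta)$ by \eqref{eq:local} and \eqref{eq:count}. With \eqref{eq:RGamma}, we get
\[
\E\,\mathsf s(D,D')=T(D,D')+t\sum_a\E\,\mathsf s(D,E_a)\,T(E_{3-a},D')+O_\prec(\sqrt\theta).
\]
We solve this first for $D'=E_1,E_2$, using \eqref{eq:twostab}, and then for general $D'$. The result is $\E\,\mathsf s=S_{D,D'}(\gamma\pm\ii0,\tilde z^\sharp)+O_\prec(\sqrt\theta)$. Moving $\tilde z^\sharp$ to $\tilde\gamma+\ii0$ costs $O(\theta)$. Finally $|\partial_e\mathsf s|\le CN^{-1}\theta^{-2}(1+\|\tilde W'\|)^4$, so the Efron-Stein inequality gives $\operatorname{Var}\mathsf s\le CN^{-1}\theta^{-4}\le C\theta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:win}}
Let $\mathcal I$ be the interval between the quantiles of $\rho$ attached to the two ends of $\cW$, and take $\eta:=K^{1/2}/N$. Consider real random weights with $\sum_k|c_k|\prec N$, and with $c_k\prec1$ whenever $|s_k-\gamma_j|\le c_0$. We claim that, for any random $a\prec1$,
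\begin{equation}\label{eq:avg}
\begin{gathered}
\sup_{x\in\mathcal I}\Big|\Im\frac1N\sum_k\frac{c_k}{s_k-x-\ii\eta}-a\Big|\prec K^{-1/4}\\
\Longrightarrow\quad\frac1{|\cW|}\sum_{k\in\cW}c_k=\frac a{\pi\rho(\gamma_j)}+O_\prec(K^{-1/4}).
\end{gathered}
\end{equation}
Indeed, $\pi^{-1}\int_{\mathcal I}\Im(s-x-\ii\eta)^{-1}dx$ differs from $\mathbf 1_{\mathcal I}(s)$ by at most $C\eta/(\eta+\operatorname{dist}(s,\partial\mathcal I))$. Summed against $|c_k|$, this error is $O_\prec(N\eta)$ by \eqref{eq:count}. By \eqref{eq:rigid}, the conditions $s_k\in\mathcal I$ and $k\in\cW$ agree except for $O_\prec(1)$ indices. Since $|\cW|=N|\mathcal I|\rho(\gamma_j)+O(1)$, the claim follows.

With $c_k=N\bk x{w_k}\bk y{w_k}$, the hypothesis of \eqref{eq:avg} follows from \eqref{eq:cond} and the Lipschitz continuity of $R$. This proves \eqref{eq:win1}.

For \eqref{eq:win2}, replace $R$ by $R'$ in $Q_j$, at a cost $O_\prec(\sqrt\theta)$, and call the result $Q'$. Only the symmetric part of $Q'$ matters, and it is a difference of two matrices to which Lemma \ref{lem:flow} applies for $\tilde H$. We can therefore use \eqref{eq:avg} for $\tilde H$, with
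\[
c_l=\bk{\tilde w_l}{Q'\tilde w_l},\qquad a=\frac4{\pi\rho(\gamma_j)}\av{\Im\tilde G'(\tilde z^\sharp)\,D\,\Im R'(\gamma_j)\,D'^T}.
\]
Lemma \ref{lem:mixed} and the identity $\Im x\,\Im y=\frac12\Re(x\bar y-xy)$ show that $a/(\pi\tilde\rho(\tilde\gamma_i))$ is within $O_\prec(\sqrt\theta)$ of $\Sigma_{ij}(D,D')$ in $L^1$. \qed

\section{Rotations and Gaps}\label{app:rot}

Condition on $B^0$, and let $X_0$ be the conditional mean of the $m\times n$ block $X$. The triple $(U,s,V)$, with its random signs, has a density proportional to
\begin{equation}\label{eq:dens}
e^{-\Phi}\prod_{k<l}(s_k^2-s_l^2)\prod_ks_k^{|m-n|},\qquad\Phi:=\frac N{2\tau}\left\|U\diag(s)V^T-X_0\right\|_\HS^2 .
\end{equation}
The reference measure is the product of the uniform measures on the two Stiefel manifolds and Lebesgue measure on $\{s_1>\dots>s_{m\wedge n}>0\}$. By \eqref{eq:rigid}, bulk indices are at distance at least $cN$ from $1$ and from $m\wedge n$.

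\subsection{Proof of Lemma \ref{lem:rot}}
The bijection $(U,s,V)\mapsto(U\sO,s,V\sO)$ preserves the reference measure and the two products in \eqref{eq:dens}. It changes $\Phi$ by
\[
\delta\Phi=\frac N{2\tau}\Big(\|\Xi\|_\HS^2+2\sum_{k,l}\Xi_{kl}\bk{w_k}{\cV w_l}\Big),\qquad\Xi=\sO\diag(s)\sO^T-\diag(s).
\]
The matrix $\Xi$ is supported on the diagonal blocks of the windows, and $\|\Xi\|_\HS\prec K^{3/2}/N$ by \eqref{eq:rigid}. Each block has trace zero, so in each block we may add $b\,\delta_{kl}$ to $\bk{w_k}{\cV w_l}$. We apply Cauchy-Schwarz and Lemma \ref{lem:ETH} with $\eta=N^{\xi-1}K$, for arbitrarily small $\xi$:
\[
\E|\delta\Phi|\prec\frac{K^3}{N\tau}+\frac{K^2\sqrt\ell}\tau\le CN^{3\epsilon-1/80}.
\]
The total variation distance is at most $\E(1-e^{-\delta\Phi})_+\le\E|\delta\Phi|$, and $3\epsilon-1/80<-\epsilon$. The entries of $Y$ outside the block are independent of it and are not modified. \qed

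\subsection{Proof of Lemma \ref{lem:gap}}
Take $\eta=N^{-1+\xi}$. Let $0\le\varphi\le1$ be smooth, equal to one within distance $\eta$ of $\gamma_j$ and to zero beyond distance $2\eta$, with $|\varphi'|\le C/\eta$. We integrate by parts in \eqref{eq:dens} against the vector field $f_k:=\mathbf 1_{k\le j}\,\varphi(s_k)$. There is no boundary term, because the density vanishes on $\{s_k=s_{k+1}\}$ and $f_{m\wedge n}=0$. We obtain
\[
\E\Big[\sum_k\partial_kf_k+\sum_{k<l}\frac{f_k-f_l}{s_k-s_l}+\sum_{k<l}\frac{f_k+f_l}{s_k+s_l}+|m-n|\sum_k\frac{f_k}{s_k}\Big]=\frac N\tau\,\E\sum_kf_k\bk{w_k}{\cV w_k}.
\]
By Lemma \ref{lem:ETH} and $\sqrt\ell\le\tau$, the right-hand side is $O_\prec(N^2\eta)$.

On the left, the first sum is $O_\prec(N)$ and the last two are nonnegative. In the second sum, a term with $k<l\le j$ vanishes unless one of the two points lies in the support of $\varphi$. It is then bounded by $C/(\eta+|s-\gamma_j|)$, where $s$ is the other point. By \eqref{eq:count}, these terms add up to $O_\prec(N^2\eta)$. All remaining terms are nonnegative. Keeping only $(k,l)=(j,j+1)$, we find
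\[
\E\,\frac{\varphi(s_j)}{s_j-s_{j+1}}\prec N^{1+\xi}.
\]
The same holds for $j-1$, and $\varphi(s_j)=\varphi(s_{j-1})=1$ w.o.p. If $d_j$ is the smaller of the two gaps at $s_j$, then \eqref{eq:count} gives $\Lambda_j\prec1+(Nd_j)^{-2}$. Markov's inequality concludes the proof. \qed

\section{Removing the Gaussian Component}\label{app:comp}

Let $B$ satisfy (H1), and put $a:=(1-\tau/t)^{-1}$. Let $\varepsilon_e$ be independent Bernoulli variables of mean $a^{-3}$, and define
\[
B_e^\tau:=a\,\varepsilon_eB_e+\sqrt\tau\,g_e .
\]
This noise is Gaussian-divisible. Its first three moments are those of $B$, and the fourth moments differ by $O(\tau)$. We show that replacing $B$ by $B^\tau$ changes $\E\cP$ by $O(N^{-c})$.

Fix $\delta\in(0,1/100)$ and a smooth function $0\le\chi\le1$ that equals one on $[0,1]$ and zero on $[2,\infty]$. Following \cite{TV}, we cut off small gaps:
\[
F:=\cP\,\chi_*,\qquad\chi_*:=\prod_{r=1}^p\chi(N^{-2\delta}\Lambda_{j_r})\,\chi(N^{-2\delta}\tilde\Lambda_{i_r}).
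\]
This is a smooth function of $Y$, since it vanishes near any matrix for which one of the relevant eigenvalues is multiple. Also $|F|\le(4N)^{p/2}$.

\subsection{Derivative Bounds}

\begin{lemma}\label{lem:der}
Assume (H1)--(H3), and let $f(\nu)$ be the value of $F$ or of $\chi_*$ after $\nu$ is added to a given entry $e$ of $Y$. There is $C=C(p)$ such that, w.o.p., $|f^{(k)}(\nu)|\le N^{C\delta}$ for all $k\le5$ and all real $|\nu|\le2N^{-1/2+\delta}$.
\end{lemma}

\begin{proof}
Let $\Pi$ project on the two coordinates involved in $\Delta_e$. Let $x,y$ be bounded vectors that are functions of $\tilde X$. Take $z$ near $\gamma_j$ with $|\Im z|\le1/N$, at distance $d$ from the spectrum, and put $z':=\Re z+\ii\eta$ with $\eta=N^{-1+\xi}$. Then $|s_k-z'|\le(1+2\eta/d)|s_k-z|$ for every $k$. We insert this in the spectral decompositions of $G(z)x$ and of $G(z)-G(z')=(z-z')G(z)G(z')$. The Ward identity and Proposition \ref{prop:cond} at $z'$ then give, simultaneously in $z$,
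\begin{equation}\label{eq:micro}
\bk x{G(z)y}\prec1+\frac1{Nd},\qquad\|G(z)x\|\prec\sqrt N\Big(1+\frac1{Nd}\Big).
\end{equation}
For $\tilde H$, both \eqref{eq:micro} and \eqref{eq:deloc} hold with deterministic vectors, by \eqref{eq:local}. Put $r_0:=N^{-1-2\delta}$ and $\nu_0:=N^{-10\delta}$. We work on an event of overwhelming probability and distinguish two cases.

\emph{A relevant eigenvalue has a neighbour within $2r_0$.} Say this happens for $H$, and let $s_k$ be either of the two eigenvalues. By \eqref{eq:count}, on each side of $s_k$ and within $r_0$ of it there is a real point at distance at least $r_0N^{-\delta}$ from the spectrum. There $\|\Pi G\Pi\|\le N^{4\delta}$. By \eqref{eq:Neumann}, no eigenvalue crosses these points for real $|\nu|\le\nu_0$. So the gap stays below $4r_0$, and $f$ vanishes identically on this range.

\emph{All relevant gaps exceed $2r_0$.} On the annulus $r_0/2\le|z-s_j|\le r_0$ we have
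\[
\|\Pi G\Pi\|\le N^{3\delta},\quad\|G\Pi\|\le N^{1/2+3\delta},\quad|\Tr G|\le N^{1+3\delta},\quad\|\Pi w_j\|\le N^{-1/2+\delta}.
\]
We can thus use \eqref{eq:Neumann} on the annulus with $\cE=\nu\Delta_e$, for all \emph{complex} $|\nu|\le\nu_0$. The vector $w_j(\nu)$ defined by \eqref{eq:pert} is analytic in $\nu$, and $\|w_j(\nu)-w_j\|\le CN^{-6\delta}$. The same holds for $\tilde w_i(\nu)$.

For each fixed $\nu$, the vector $x:=D^T\tilde w_i(\nu)$ is bounded and is a function of $\tilde X$; we set it to zero if the above conditions on $\tilde H$ fail. So \eqref{eq:deloc}, \eqref{eq:micro} and \eqref{eq:pert} give
\[
|\bk{\tilde w_i(\nu)}{Dw_j(\nu)}|\le2N^{-1/2+\delta}.
\]
By a net argument, this holds simultaneously for $|\nu|\le\nu_0/2$. The normalising factors $\bk{w_j(\nu)}{w_j(\nu)}^{-1/2}$, and those for $\tilde w_i(\nu)$, are analytic and close to one. Hence each overlap extends analytically to this disc and is bounded there by $CN^\delta$.

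The enclosed eigenvalue $s_j(\nu)$ is analytic and stays within $r_0/2$ of $s_j$. The residue theorem provides the analytic extension
\[
\Lambda_j(\nu)=\frac1{2\pi\ii N^2}\oint_{|z-s_j|=r_0}\frac{\Tr(G-G\cE_zG)}{(z-s_j(\nu))^2}\,dz=O(N^{5\delta}),
\]
and likewise for $\tilde\Lambda_i$. Cauchy's estimates and the chain rule finish the proof.
\end{proof}

\subsection{Exchanging the Entries}
Take independent copies of $B$ and $B^\tau$, and replace the entries of the first by those of the second, one at a time. All intermediate matrices satisfy (H1) with uniform constants.

At a given step, consider the event that the bounds of Lemma \ref{lem:der} hold whenever the exchanged entry of $B/\sqrt N$ lies in $[-N^{-1/2+\delta},N^{-1/2+\delta}]$. This event depends only on the other entries and has overwhelming probability. Its complement, and larger values of the exchanged entry, contribute $O(N^{-k})$ for every $k$. On the event, we expand to fourth order around zero. The first three orders cancel, so the step changes $\E F$ by at most $CN^{C\delta}(\tau N^{-2}+N^{-5/2})$.

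There are $O(N^2)$ steps. Choose $\delta$ so that $(C+1)\delta\le\epsilon$. Then both $\E F$ and $\E\chi_*$ change by $O(N^{-\delta})$ in total. By Lemma \ref{lem:gap}, $\E(1-\chi_*)\prec N^{-\delta}$ for $B^\tau$, and therefore also for $B$. Since $\cP\prec1$, we have $\E\cP=\E F+O_\prec(N^{-\delta})$ for both noises. This completes the reduction. \qed

\section{The Covariance in the Marchenko-Pastur Case}\label{app:MP}

Since $\Sigma$ does not depend on the law of the noise, we may compute its limit from \eqref{eq:QUE} with Gaussian noise. Put $\gamma:=\sqrt\lambda$. For $A=0$ we have $\Gamma=-E_1/\omega_1-E_2/\omega_2$. With $\zeta:=\omega_1\omega_2$, the limit of \eqref{eq:Dyson} reads
\[
\gamma\omega_1=\zeta+t/q,\qquad\gamma\omega_2=\zeta+t .
\]
Hence $\zeta^2-\bar\lambda\zeta+t^2/q=0$. In the bulk this gives $2\Re\zeta=\bar\lambda$ and $|\zeta|^2=t^2/q$. Moreover $\pi\rho(\gamma)/2=\Im\zeta/(t\gamma)$.

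The plane spanned by $(\tilde u_i,0)$ and $(0,\tilde v_i)$ is invariant under $R(\gamma_j)$. In this basis, its restriction converges in probability to
\[
\mathsf R=\begin{pmatrix}-\omega_1'&\sqrt\mu\\\sqrt\mu&-\omega_2'\end{pmatrix}^{-1}=-\frac1d\begin{pmatrix}\omega_2'&\sqrt\mu\\\sqrt\mu&\omega_1'\end{pmatrix},
\]
where $\omega_1':=\alpha\gamma+(1-\alpha)\omega_1$, $\omega_2':=\beta\gamma+(1-\beta)\omega_2$ and $d:=\omega_1'\omega_2'-\mu$. Substitution gives
\begin{gather*}
\gamma\omega_1'=(1-\alpha)\zeta+\alpha\bar\lambda+(\alpha+1/q)t,\qquad\gamma\omega_2'=(1-\beta)\zeta+\beta\bar\lambda+(1+\beta/q)t,\\
d=(1-\alpha\beta)\zeta+\alpha\beta\bar\lambda-\bar\mu,\qquad q|d|^2=\mathsf K .
\end{gather*}
By \eqref{eq:QUE}, the limiting covariance matrix is $(t\gamma/\Im\zeta)\,\Im\mathsf R$. For real $a,b,a',b'$,
\[
-\Im\frac{a+b\zeta}{a'+b'\zeta}=\frac{(ab'-a'b)\,\Im\zeta}{|a'+b'\zeta|^2}.
\]
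Applied to each entry, this yields \eqref{eq:MP}.

By the Ward identity, the covariance matrix also equals $t\,\mathsf R\diag(1-\alpha,1-\beta)\mathsf R^*$. Its determinant is therefore $t^2(1-\alpha)(1-\beta)/|d|^2$. Finally, the coordinates of a centred Gaussian pair with covariance $\bar W>0$ have opposite signs with probability $\pi^{-1}\arctan\big(\sqrt{\bar U\bar V-\bar W^2}/\bar W\big)$. Together with Theorem \ref{thm:main}, this proves Corollary \ref{cor:MP}. \qed

\end{document}
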